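# Attraction, Compromise, and Indispensable Attributes in Ordinal Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much attention to attributes is needed for the Attraction and Compromise Effects to hold, as shifts in choice odds, in every finite menu. The decision maker attends to a random set of attributes, drawn independently of the menu, and chooses by any procedure that uses only their rankings and respects dominance. Either effect is attainable by attending to one attribute at a time, and so are both when there are two attributes. With three or more attributes, the two effects together force one fixed attribute to be attended to whenever any attribute is. This condition is also sufficient if attending to all attributes has positive probability. In particular, with three or more attributes no monotone transformation of ranks gives the Additive Attention Rule both effects in every menu. If a decoy dominated by both alternatives must also leave their odds unchanged, then no attribute can be omitted. A multiplicative rule meets all three requirements.

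## 1 Introduction

A consumer comparing two phones may be swayed by a third. If the newcomer is worse in every respect than one of the two, but not than the other, it favours the phone that dominates it. This is the Attraction Effect (Huber et al., 1982). If it makes one of the two the middle option, it favours that option. This is the Compromise Effect (Simonson, 1989). Both effects depend on several attributes at once. We ask whether they can be displayed consistently by a decision maker (DM) who sometimes overlooks attributes.

The question comes from Basu Mallik et al. (2026), who study two rules built on attribute rankings. Their Multiplicative Attention Rule (MAR) multiplies across attributes and distinguishes only first places. Their Additive Attention Rule (AAR) averages ranks across attributes. With a fixed attribute set, AAR can produce an attraction reversal, but neither rule makes a compromise the modal choice. They propose looking for attribute-based models of limited attention with both effects, and suggest a concave transformation of ranks.

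We require the effects to hold whatever else is on the menu: the added alternative must raise the odds of the favoured alternative against its rival. This asks less of any one menu than a reversal does, but it applies to all menus. With two attributes, a concave transformation passes this test. With three, the same transformation fails.

**Example 1.** Give the lowest four ranks the concave scores 192, 240, 252 and 255, and let choice probabilities be proportional to total scores. Suppose that
$$x\succ_1 z\succ_1 y\succ_1 w,\qquad y\succ_2 x\succ_2 z\succ_2 w,\qquad w\succ_3 x\succ_3 y\succ_3 z .$$
Only $x$ dominates $z$. In $\{x,y,w\}$ the odds of $x$ against $y$ are $732/684\approx1.07$. Once $z$ is added they fall to $759/735\approx1.03$. The decoy helps the wrong alternative, because it lifts $y$ out of last place on the third attribute.

Our first main result (Theorem 1) shows that no other choice of scores repairs this, and that additivity is not the cause. We let attention be arbitrarily correlated across attributes, and let the DM combine the rankings she attends to in any way that respects dominance. With at least three attributes, the two effects imply that there is one attribute without which she never chooses.

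This bound is exact (Theorem 2). With independent attention probabilities $\gamma(a)>0$ and at least three attributes, both effects are attainable if and only if $\max_a\gamma(a)=1$. Thus $(1,0.01,0.01)$ is enough attention, while $(0.99,0.99,0.99)$ is not.

We then add the requirement that a decoy dominated by both alternatives be neutral between them. Every attribute now becomes indispensable (Theorem 3). The three requirements are consistent: they are met by a multiplicative rule that agrees with MAR on menus of at most two alternatives. So, for any number of attributes, MAR can be modified to give both effects in every menu. Rescoring AAR achieves this only for two attributes.

Apart from Basu Mallik et al. (2026), the closest paper is de Clippel and Eliaz (2012). They derive both effects from bargaining between two ordinal criteria in a deterministic model. Our lower bound concerns stochastic choice and begins at three criteria. Ronayne and Brown (2017) and Landry and Webb (2021) obtain both effects in models that use attribute magnitudes, which our results do not cover. Measuring context effects by relative shares follows Tversky and Simonson (1993), and our compromise axiom is the strict reversal of their betweenness inequality, extended to larger menus. We know of no earlier lower bound on the attention to attributes that the two effects require.

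Several ingredients come from social choice. Additive rank rules are weighted versions of the point voting schemes of Barberà (1979). Our neutrality axiom is a stochastic relative of independence of unanimous losers (Kondratev et al., 2019). We use clones in the sense of Tideman (1987). As in Arrow (1951), Condorcet cycles lead to a single privileged ranking, although our axioms demand violations of independence of irrelevant alternatives.

Section 2 describes the model. Section 3 proves the lower bound and the matching construction. Section 4 treats the multiplicative rule, and Section 5 concludes. The Appendix shows that both effects and unbounded menu sizes are needed for the lower bound.

## 2 Model

Fix a set of attributes $A=\{1,\dots,k\}$ with $k\ge2$. Each $a\in A$ has a strict linear order $\succ_a$ on a set $\mathbf X$ of alternatives. A *menu* is a finite non-empty subset of $\mathbf X$, and its *profile* is the list of the $k$ orders restricted to it.

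We assume throughout that every finite profile occurs, up to relabelling. This holds, for instance, if $\mathbf X$ is a dense subset of $\mathbb R^k$ in which no two points share a coordinate.

**Definition 1 (Ordinal SCR).** A stochastic choice rule (SCR) assigns probabilities $p(x,S)\ge0$ to the members of each menu $S$, with $\sum_{x\in S}p(x,S)\le1$. The remainder goes to a default option. The SCR is *ordinal* if $p(x,S)=p(f(x),S')$ whenever $f:S\to S'$ is a bijection preserving every $\succ_a$.

MAR and AAR are ordinal. An ordinal SCR is defined on every finite profile, so we may specify a menu by its rankings, or as a set of points of $\mathbb R^k$ with no ties.

We say that $x$ *dominates* $y$ if $x\succ_a y$ for all $a$. Two distinct alternatives *conflict* if neither dominates the other. We say that $x$ lies *between* $y$ and $z$ if $y$ and $z$ conflict and every attribute ranks $x$ strictly between them. The ranks of $x$ from the bottom and from the top are
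$$V(x,a,S)=1+|\{y\in S:x\succ_a y\}|,\qquad r_a(x,S)=1+|\{y\in S:y\succ_a x\}|.$$

## 3 The Subset Attention Rule

**Definition 2 (Procedure).** For non-empty $B\subseteq A$, a *$B$-procedure* $q$ assigns to each menu $S$ a probability distribution $q(\cdot,S)$ on $S$ such that:

1. $q$ is invariant under bijections that preserve $\succ_b$ for all $b\in B$;
2. $q(x,S)\ge q(y,S)$ whenever $x\succ_b y$ for all $b\in B$.

A $B$-procedure is also a $B'$-procedure for every $B'\supseteq B$.

**Definition 3 (SAR).** An SCR is a *Subset Attention Rule* with attention distribution $\mu$, a probability distribution on the subsets of $A$, if there are $B$-procedures $q_B$ with
$$p(x,S)=\sum_{\emptyset\ne B\subseteq A}\mu(B)\,q_B(x,S).$$

The DM draws a set $B$ and chooses on the basis of its attributes. She takes the default if $B$ is empty. AAR is the case in which $\mu(\{a\})=\gamma(a)/k$, the remaining mass is on $\emptyset$, and $q_{\{a\}}(x,S)$ is proportional to $V(x,a,S)$. *Independent attention* is the case $\mu(B)=\prod_{a\in B}\gamma(a)\prod_{a\notin B}(1-\gamma(a))$.

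Our lower bounds use only the following feature of limited attention.

**Definition 4 (Dispensable attribute).** An attribute $a$ is *dispensable* for $p$ if there are $\kappa>0$ and an $(A\setminus\{a\})$-procedure $q$ such that $p(x,S)\ge\kappa\,q(x,S)$ for all $S$ and $x\in S$. Otherwise $a$ is *indispensable*.

In a SAR, $a$ is dispensable as soon as $\mu(B)>0$ for some non-empty $B$ that omits $a$.

The two axioms concern a menu $S$, alternatives $x,y\in S$ and $z\notin S$, and the inequality
$$p(x,S\cup\{z\})\,p(y,S)>p(y,S\cup\{z\})\,p(x,S).\tag{1}$$

**Axiom 1 (Attraction Effect, AE).** Inequality (1) holds whenever $x$ and $y$ conflict and $z$ is dominated by $x$ but not by $y$.

**Axiom 2 (Compromise Effect, CE).** Inequality (1) holds whenever $x$ lies between $y$ and $z$.

Both axioms apply only when $x$ and $y$ present a trade-off, and neither specifies the size of the effect. The rest of the menu is unrestricted and may contain dominated alternatives.

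AE implies that $p(y,S)>0$ whenever $y$ conflicts with some $x\in S$: apply (1) with $z$ immediately below $x$ on every attribute. We take logarithms only in such cases. Write
$$\ell(u,S)=\log p(u,S),\qquad \Delta(u)=\ell(u,S\cup\{z\})-\ell(u,S).$$
Then (1) reads $\Delta(x)>\Delta(y)$.

### 3.1 An indispensable attribute

**Theorem 1.** *Let $k\ge3$. Every ordinal SCR that satisfies AE and CE has an indispensable attribute.*

The proof surrounds each menu with a fixed frame of extreme alternatives and tracks a sum $G$ of log-odds against the frame. Claims 1–3 show that $G$ is bounded above if every attribute is dispensable. Claim 4 uses two Condorcet cycles to show that AE and CE make $G$ unbounded. Only Claim 4 needs three attributes.

**Proof.** Suppose that every attribute is dispensable. Then there are $\kappa\in(0,1]$ and $(A\setminus\{a\})$-procedures $q_{-a}$ with $p\ge\kappa q_{-a}$ for every $a$.

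**Claim 1.** *Let $u$ lie between $y$ and $y'$ in a menu $S$. Form $S_j$ by replacing $u$ with clones $u_1,\dots,u_j$ that are consecutive in every ranking, with $u_{i+1}\succ_a u_i$ exactly when $y'\succ_a y$. Then*
$$\Lambda_j=\frac1j\sum_{i=1}^j\ell(u_i,S_j)-\frac{\ell(y,S_j)+\ell(y',S_j)}2$$
*is non-decreasing in $j$.*

*Proof.* Take distinct $i,i'\le j+1$. Put $y^*=y$ if $i<i'$ and $y^*=y'$ otherwise. Then $u_i$ lies between $y^*$ and $u_{i'}$, so CE gives
$$\ell(u_i,S_{j+1})-\ell(y^*,S_{j+1})>\ell(u_i,S_{j+1}\setminus\{u_{i'}\})-\ell(y^*,S_{j+1}\setminus\{u_{i'}\}).$$
Average over the ordered pairs $(i,i')$. Exactly half have $y^*=y$, and each $S_{j+1}\setminus\{u_{i'}\}$ has the profile of $S_j$. The left side therefore averages to $\Lambda_{j+1}$ and the right side to $\Lambda_j$. ∎

For a menu $T$, a non-empty proper subset $I\subset A$ and $j\ge2$, let $T^I_j$ consist of $j$ copies of $T$, each ranked internally as $T$ is. For $i<i'$, all of copy $i'$ lies above all of copy $i$ on the attributes in $I$, and below it on the others. Write $u^i$ for the $i$-th copy of $u$.

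**Claim 2.** *There is an integer $m\ge2$, depending only on $k$ and $\kappa$, such that for every $T$ and $a$ the procedure $q_{-a}$ gives probability at most $1/2$ to the first copy in $T^{\{a\}}_m$.*

*Proof.* Put $\beta=\kappa/2$, $C=\lceil\beta^{-2}\rceil$ and $m=2C^{k-1}+1$. Let $P_I(i)$ be the probability that $p$ gives to copy $i$ in $T^I_m$, with $P_I(i)=0$ for $i>m$. We regard $P_I$ as a measure on the positive integers.

We first show that
$$P_I(i+s)\,P_I(i')\ge P_I(i)\,P_I(i'+s)\qquad(1\le i<i',\ s\ge0).\tag{2}$$
Only the case $s\ge1$, $i'+s\le m$ needs proof. For $u,w\in T$, consider the odds of $w^{i'}$ against $u^i$ in $T^I_{m-s}$. By CE, adding $s$ copies after the last one raises these odds, and adding $s$ copies before the first one lowers them. Both operations produce $T^I_m$, and the second shifts the indices by $s$. Hence, in $T^I_m$,
$$p(w^{i'})/p(u^i)\ge p(w^{i'+s})/p(u^{i+s}).$$
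Cross-multiplying and summing over $u$ and $w$ gives (2).

Next, for every positive integer $L$,
$$P_I([1,L])\ge\beta\quad\Longrightarrow\quad P_I((CL,\infty))\le\beta.\tag{3}$$
Indeed, summing (2) over $i\le L<i'$ gives $P_I((s,s+L])\ge\beta\,P_I((s+L,\infty))$. The left side is at most $1/C$ for some $s\in\{0,L,\dots,(C-1)L\}$. Thus $P_I((CL,\infty))\le1/(C\beta)\le\beta$.

Now suppose that the claim fails for $T$ and $a$. List the attributes as $a=a_1,a_2,\dots,a_k$, and let $I_j=\{a_1,\dots,a_j\}$ for $j\le k-1$. Then $P_{I_1}(1)\ge\beta$.

Assume inductively that $P_{I_j}([1,C^{j-1}])\ge\beta$. By (3) and $p\ge\kappa q_{-a_{j+1}}$, the procedure $q_{-a_{j+1}}$ gives at most $\beta/\kappa=1/2$ to the copies beyond $C^j$ in $T^{I_j}_m$. It therefore gives at least $1/2$ to the first $C^j$ copies. If $j<k-1$, it does the same in $T^{I_{j+1}}_m$, which differs only on attribute $a_{j+1}$. So $P_{I_{j+1}}([1,C^j])\ge\beta$, and the induction continues.

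At $j=k-1$ we find that $q_{-a_k}$ gives at least $1/2$ to the first $C^{k-1}$ copies in $T^{I_{k-1}}_m$. In this menu, later copies beat earlier ones on every attribute except $a_k$. By Definition 2, the first $C^{k-1}$ copies receive at most $C^{k-1}/m<1/2$, a contradiction. ∎

We now define the frame. Let $\Sigma$ be the set of non-constant vectors in $\{+,-\}^k$, and let $N=|\Sigma|=2^k-2$. Extend any menu $J$ to a menu $\widehat J$ by adding an alternative $t$ and a *corner* $v_\sigma$ for each $\sigma\in\Sigma$. Attribute $a$ ranks them as
$$\{v_\sigma:\sigma_a=+\}\ \succ_a\ t\ \succ_a\ J\ \succ_a\ \{v_\sigma:\sigma_a=-\}.$$
The rankings within the two groups of corners are fixed once, independently of $J$. Every member of $J\cup\{t\}$ lies between $v_\sigma$ and $v_{-\sigma}$, and so conflicts with every corner. For $u\in J$, define
$$G(u,J)=\ell(u,\widehat J)+(N-1)\,\ell(t,\widehat J)-\sum_{\sigma\in\Sigma}\ell(v_\sigma,\widehat J).$$

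**Claim 3.** *$G(u,J)\le N\log(4m/\kappa)$ for all $J$ and $u\in J$.*

*Proof.* Fix $u\in J\cup\{t\}$ and $\sigma\in\Sigma$. It suffices to show that
$$\Lambda:=\ell(u,\widehat J)-\frac{\ell(v_\sigma,\widehat J)+\ell(v_{-\sigma},\widehat J)}2\le\log\frac{4m}\kappa.\tag{4}$$
The claim follows by averaging (4) over $\sigma$ and using the result once for $u$ and $N-1$ times for $t$.

Let $h=|\widehat J|$. Replace $u$ by $h$ clones as in Claim 1, between $v_\sigma$ and $v_{-\sigma}$, and call the resulting menu $T$. It has $2h-1$ members. For one $v\in\{v_\sigma,v_{-\sigma}\}$, Claim 1 gives
$$\frac1h\sum_i\ell(u_i,T)-\ell(v,T)\ge\Lambda.\tag{5}$$

Choose an attribute $a$ on which $v$ is below the clones, and identify $T$ with the first copy in $T^{\{a\}}_m$. Change only the ranking $\succ_a$, by moving copies $2,\dots,m$ to the position immediately above $v$. Call this menu $T'$. Every member of $T'\setminus T$ is dominated by each $u_i$ and is not dominated by $v$. By AE, (5) remains true with $T'$ in place of $T$.

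The procedure $q_{-a}$ does not distinguish $T'$ from $T^{\{a\}}_m$. By Claim 2 it gives at least $1/2$ to $T'\setminus T$. This set has fewer than $2mh$ members, and $v$ beats all of them on every attribute except $a$. Hence $p(v,T')\ge\kappa/(4mh)$.

Finally, $\frac1h\sum_i\ell(u_i,T')\le-\log h$ by the inequality of arithmetic and geometric means. Substituting both bounds in (5) for $T'$ gives (4). ∎

**Claim 4.** *$G$ is not bounded above.*

*Proof.* We use two properties of $G$ when an alternative $z$ is added to $J$.

- **(G1)** If $z$ does not dominate $u$, then $G(u,\cdot)$ does not decrease.
- **(G2)** If $w,x\in J$, $w$ dominates $z$, and $x$ conflicts with both $w$ and $z$, then the change in $G(x,\cdot)$ lies between $0$ and the change in $G(w,\cdot)$.

For (G1), AE gives $\Delta(t)>\Delta(v_\sigma)$ for every $\sigma$, so it suffices to find one corner with $\Delta(u)>\Delta(v_\sigma)$. If $u$ dominates $z$, any corner will do, by AE. If $u$ and $z$ conflict, then $u$ lies between $z$ and some corner, and CE applies. Property (G2) follows from (G1) and AE, since $G(w,\cdot)-G(x,\cdot)$ is the log-odds of $w$ against $x$.

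Partition $A$ into non-empty sets $A_1,A_2,A_3$. A triple of numbers denotes the point of $\mathbb R^k$ that takes these values on the three sets. Read indices modulo 3, and define the following points.

| $i$ | $w_i$ | $c_i$ | $x_i$ |
|---|---|---|---|
| 1 | $(6,3,-3)$ | $(-6,3,-3)$ | $(1,-1,0)$ |
| 2 | $(-3,6,3)$ | $(-3,-6,3)$ | $(0,1,-1)$ |
| 3 | $(3,-3,6)$ | $(3,-3,-6)$ | $(-1,0,1)$ |

Let $K=\{w_1,w_2,w_3,x_1,x_2,x_3\}$. Let $Q_i$ be the set of points that differ from $c_i$ by less than 1 in every coordinate. The table shows that:

- **(a)** $w_i$ is first in $K\cup Q_1\cup Q_2\cup Q_3$ on every attribute of $A_i$;
- **(b)** $w_i$ dominates every point of $Q_{i-1}$;
- **(c)** each $x_j$ conflicts with each $w_i$ and with every point of each $Q_i$;
- **(d)** $x_{i+1}$ lies between $x_i$ and every point of $Q_i$.

For $J\supseteq K$ put $f_i(J)=G(x_{i+1},J)-G(x_i,J)$, so that $f_1+f_2+f_3=0$. By (d) and CE, adding a point of $Q_i$ strictly raises $f_i$. Adding one point to $K$ produces only finitely many profiles. Hence there is $\delta>0$ such that, for every $i$ and every menu $K\cup Z$ with $\emptyset\ne Z\subset Q_i$,
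$$f_i(K\cup Z)\ge f_i(K)+\delta.\tag{6}$$

For $n\ge1$, let $g_i(n)$ be the maximum of $G(w,J)$ over menus $J$ of size $n+1$ in which $w$ is first on every attribute of $A_i$. The maximum exists because there are finitely many profiles. The point $c_i$ agrees with $w_i$ outside $A_i$ and is far below it on $A_i$. So every such profile can be realized by $w_i$ and $n$ points of $Q_i$. Choose $Z_i\subset Q_i$ with
$$|Z_i|=n,\qquad G(w_i,\{w_i\}\cup Z_i)=g_i(n).$$

The set $J^*=K\cup Z_1\cup Z_2\cup Z_3$ has no ties and has $3n+6$ members. By (a) and (G1),
$$g_i(n)\le G(w_i,J)\le g_i(3n+5)\qquad\text{whenever }K\cup Z_i\subseteq J\subseteq J^*.\tag{7}$$
Put $e_i=g_i(3n+5)-g_i(n)$.

Start from $K\cup Z_i$ and add $Z_{i-1}$. By (b), (c), (G2) and (7), each $G(x_j,\cdot)$ rises by an amount in $[0,e_i]$. Now that $Z_{i-1}$ is present, (7) applies to $w_{i-1}$. Adding $Z_{i-2}$ therefore raises each $G(x_j,\cdot)$ by an amount in $[0,e_{i-1}]$. We have reached $J^*$, and (6) gives
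$$f_i(J^*)\ge f_i(K)+\delta-e_i-e_{i-1}.$$
Summing over $i$ yields $0\ge3\delta-2(e_1+e_2+e_3)$. That is,
$$\sum_i g_i(3n+5)\ge\sum_i g_i(n)+\frac{3\delta}2\qquad\text{for all }n\ge1.\tag{8}$$
Since $\delta$ does not depend on $n$, iterating (8) proves the claim. ∎

Claims 3 and 4 contradict each other, which proves Theorem 1. ∎

### 3.2 The attainable attention distributions

We first confirm that a concave transformation works for two attributes. Up to scale, it is the one in Example 1.

**Proposition 1.** *Let $\omega_a>0$ for all $a$, and let $p(\cdot,S)$ be a positive multiple of*
$$W(x,S)=\sum_a\omega_a\bigl(1-4^{-V(x,a,S)}\bigr).$$
*Then $p$ satisfies CE for every $k$, and it also satisfies AE if $k=2$.*

**Proof.** Adding $z$ raises $W(u,\cdot)$ by $\frac34\sum_{a:\,u\succ_a z}\omega_a4^{-V(u,a,S)}$. In the situation of CE, and in that of AE when $k=2$, some attribute has $y\succ_a z$, and every such attribute has $y\succ_a x\succ_a z$. So the gain of $y$ is positive, and the gain of $x$ is at least four times as large. Since $W(x,S)\le\frac43W(y,S)$, the proportional gain of $x$ is strictly larger. ∎

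**Theorem 2.** *Let $\mu$ be an attention distribution with $\mu(A)>0$. Some SAR with distribution $\mu$ satisfies AE and CE if and only if either $k=2$, or some attribute belongs to every non-empty $B$ with $\mu(B)>0$. The "only if" part also holds when $\mu(A)=0$.*

For sufficiency when $k\ge3$, the DM relies almost entirely on the common attribute. Small corrections, made only when she attends to everything, handle the additions that this attribute ranks below both $x$ and $y$.

**Proof.** *Necessity.* Every SAR is ordinal. If $k\ge3$ and there is no common attribute, every attribute is dispensable, contrary to Theorem 1.

*Sufficiency.* If $k=2$, take $q_{\{a\}}$ proportional to $1-4^{-V(x,a,S)}$, and let $q_A$ be the average of these two procedures. Proposition 1 applies with $\omega_a=\mu(\{a\})+\mu(A)/2$.

Otherwise, let attribute 1 be the common attribute. Write $n=|S|$ and $r(u)=r_1(u,S)$, and let $d(u)$ be the number of members of $S$ that $u$ dominates. For $\varepsilon\in(0,1)$, define distributions on $S$ by
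$$q(u,S)\propto e^{-r(u)^2},\qquad \pi(u,S)\propto\exp\Bigl(-r(u)^2-\varepsilon\bigl[2^{-d(u)}+4^{-n}r(u)\bigr]\Bigr).$$

We check that $\pi$ satisfies both axioms. Put $\eta=4^{-n}-4^{-n-1}$. Adding $z$ changes the exponent of $u$ by
$$D(u)=\varepsilon\eta\,r(u)+\begin{cases}\varepsilon\,2^{-d(u)-1}&\text{if $u$ dominates $z$},\\ -2r(u)-1-\varepsilon4^{-n-1}&\text{if }z\succ_1u,\\ 0&\text{otherwise.}\end{cases}$$
In the situation of AE, $D(x)>\varepsilon2^{-n}>\varepsilon n4^{-n}>D(y)$. In that of CE, neither $x$ nor $y$ dominates $z$, and there are two cases.

- If $y\succ_1x\succ_1z$, then $D(x)-D(y)=\varepsilon\eta\,(r(x)-r(y))>0$.
- If $z\succ_1x\succ_1y$, then $D(x)-D(y)=(2-\varepsilon\eta)(r(y)-r(x))>0$.

It remains to implement $\pi$. Let $\lambda=\mu(A)/(1-\mu(\emptyset))$. Set $q_B=q$ for every non-empty $B\ne A$ with $\mu(B)>0$. This is a $B$-procedure because $1\in B$. Set
$$q_A=q+(\pi-q)/\lambda.$$
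Then $q_A$ is ordinal and sums to one. The square bracket in the definition of $\pi$ lies in $(0,2)$, so $e^{-2\varepsilon}\le\pi/q\le e^{2\varepsilon}$ on all menus. For small enough $\varepsilon$ we therefore have $\frac12q\le q_A\le\frac32q$.

If $x$ dominates $y$, then $q(x,S)\ge e^3q(y,S)$, and so $q_A(x,S)\ge q_A(y,S)$. Thus $q_A$ is an $A$-procedure. The resulting SAR equals $(1-\mu(\emptyset))\,\pi$ and satisfies AE and CE. ∎

**Corollary 1.** *Let $k\ge3$ and $\gamma(a)\in(0,1]$ for all $a$.*

1. *Some SAR with independent attention probabilities $\gamma$ satisfies AE and CE if and only if $\max_a\gamma(a)=1$.*
2. *No SCR of the form*
$$p(x,S)=c(S)\sum_a\gamma(a)\,\varphi_{|S|}\bigl(V(x,a,S)\bigr),$$
*with $c(S)>0$ and each $\varphi_n$ non-negative and non-decreasing, satisfies both AE and CE.*

**Proof.** Part 1 is a special case of Theorem 2. For part 2, singleton menus play no role, and AE rules out $\varphi_n\equiv0$ for $n\ge2$. Rescale so that $\sum_a\gamma(a)=1$, $\sum_{j\le n}\varphi_n(j)=1$ and $c\equiv1$. This changes no odds. It yields a SAR with $\mu(\{a\})>0$ for every $a$, which Theorem 2 excludes. ∎

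## 4 The Multiplicative Rank Rule

The rule in the proof of Theorem 2 reacts to a decoy even when both alternatives dominate it. If the Attraction Effect is attributed to the asymmetry of dominance, it is natural to exclude such reactions.

**Axiom 3 (Symmetric Decoy Neutrality, SDN).** The two sides of (1) are equal whenever both $x$ and $y$ dominate $z$.

Unlike AE and CE, this axiom applies whether or not $x$ and $y$ conflict.

### 4.1 The rule

**Definition 5 (MRR).** Let $\gamma(a)\in(\frac12,1)$ and $\theta_a=(1-\gamma(a))/\gamma(a)$. The *Multiplicative Rank Rule* sets $p(x,\{x\})=\prod_a\gamma(a)$ and, for $|S|\ge2$,
$$p(x,S)=\prod_{a\in A}\frac{\theta_a^{\binom{r_a(x,S)}2}}{\sum_{j=1}^{|S|}\theta_a^{\binom j2}}.$$

Each attribute independently nominates an alternative, and the DM chooses only when the nominations agree. In a binary menu, attribute $a$ nominates its better alternative with probability $\gamma(a)$. Hence MRR agrees with MAR on menus of at most two alternatives, which are the menus from which Basu Mallik et al. (2026) identify the parameters. Here $\gamma(a)<1$ reflects noise in a nomination, and every attribute is consulted in every choice.

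**Proposition 2.** *For every $k\ge2$, MRR satisfies AE, CE and SDN.*

**Proof.** The denominators cancel in the odds. Adding $z$ multiplies the numerator for $u$ by $\prod_{a:\,z\succ_a u}\theta_a^{r_a(u,S)}$. This factor equals 1 if $u$ dominates $z$ and is less than 1 otherwise, which gives AE and SDN. If $x$ lies between $y$ and $z$, the products for $x$ and $y$ run over the same non-empty set of attributes. On that set $r_a(x,S)<r_a(y,S)$, which gives CE. ∎

**Example 2.** MRR also gives both effects in the sense of Basu Mallik et al. (2026), with fixed attributes $a,b$. Suppose that $\theta_a^2<\theta_b<\theta_a$ and $x\succ_a z\succ_a y$.

- If $y\succ_b x\succ_b z$, adding $z$ to $\{x,y\}$ moves the odds of $x$ against $y$ from $\theta_b/\theta_a<1$ to $\theta_b/\theta_a^3>1$.
- If $y\succ_b z\succ_b x$, the probabilities of $x,z,y$ are proportional to $\theta_b^3,\ \theta_a\theta_b,\ \theta_a^3$. The compromise $z$ is the most likely of the three.

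### 4.2 Why every attribute must be consulted

**Theorem 3.** *Let $k\ge2$. If an ordinal SCR satisfies AE, CE and SDN, then every attribute is indispensable. In particular, a SAR satisfying the three axioms has $\mu(B)=0$ for every non-empty $B\ne A$.*

SDN lets us repeat one attraction effect many times without weakening it. An alternative that is first on all attributes but one then becomes exponentially unlikely.

**Proof.** Suppose that $a$ is dispensable with constant $\kappa$. Write $(\alpha,\alpha')$ for the point with value $\alpha$ on $a$ and value $\alpha'$ on every other attribute. Fix $j\ge1$, and for $1\le i\le j$ put
$$y=(0,\,10j+6),\qquad t=(10j+5,\,10j+5),$$
$$x_i=(10i+1,\,10i+3),\qquad w_i=(10i+3,\,10i+2),\qquad z_i=(10i+2,\,10i+1).$$
Every other point conflicts with $y$, so all probabilities below are positive.

The alternatives $w_i$ and $x_i$ conflict, and $z_i$ is dominated by $w_i$ but not by $x_i$. By AE, adding $z_i$ to $\{y,t,x_i,w_i\}$ raises the log-odds of $w_i$ against $x_i$ by some $\delta>0$. By ordinality, $\delta$ does not depend on $i$ or $j$.

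Start from $\{y,t\}$ and add $x_1,w_1,z_1,\dots,x_j,w_j,z_j$ in this order. By AE, every addition raises the odds of $t$ against $y$. When $z_i$ is added, we have three further facts.

- $\Delta(t)=\Delta(w_i)$, by SDN.
- $\Delta(w_i)=\Delta(x_i)+\delta$. The earlier triples are dominated by both $w_i$ and $x_i$, so SDN lets us delete them from the menus before and after the addition.
- $\Delta(x_i)>\Delta(y)$, by CE, since $x_i$ lies between $y$ and $z_i$.

So each $z_i$ raises the log-odds of $t$ against $y$ by more than $\delta$. In the final menu $S$,
$$\frac{p(t,S)}{p(y,S)}\ge e^{j\delta}\,\frac{p(t,\{y,t\})}{p(y,\{y,t\})},$$
and the last fraction does not depend on $j$.

But $y$ is first on every attribute except $a$, so $p(y,S)\ge\kappa/(3j+2)$. The left side is therefore at most $(3j+2)/\kappa$, a contradiction for large $j$. ∎

## 5 Conclusion

For ordinal rules, requiring both context effects in every menu limits how inattentive the DM can be. With two attributes she can attend to one at a time. With three or more, one attribute must enter every choice, although the others may be attended to arbitrarily rarely. If symmetric decoys are also neutral, all attributes must enter every choice, as they do in MRR.

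The proof of Theorem 1 uses large menus that contain dominated alternatives, and we make no impossibility claim for narrower domains. We also leave open which distributions with a common attribute and $\mu(A)=0$ allow both effects.

## Appendix: The Role of the Assumptions in Theorem 1

Each rule below chooses with probability proportional to a weighted sum of monotone rank scores, with weights $\omega_a>0$. It is therefore a SAR in which every attribute is dispensable.

**Three attributes are needed.** For $k=2$, the rule of Proposition 1 satisfies AE and CE.

**AE is needed.** The same rule satisfies CE for every $k$.

**CE is needed.** Use the score $\sum_a\omega_a2^{V(x,a,S)}$. Adding $z$ doubles the score of an alternative that dominates $z$, and multiplies any other score by less than 2. So AE and SDN hold for every $k$.

**Unbounded menus are needed.** Fix $n_0$. On menus of at most $n_0$ alternatives, use the score
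$$L\sum_a\omega_a-R(x,S),\qquad R(x,S)=\sum_a\omega_a\,r_a(x,S)^2,\qquad L>n_0^2.$$
Adding $z$ raises $R(u,\cdot)$ by $\sum_{a:\,z\succ_a u}\omega_a(2r_a(u,S)+1)$. This is zero if $u$ dominates $z$, so SDN holds. In the situations of AE and CE, it is strictly smaller for $x$ than for $y$.

As $L\to\infty$, the log-odds of $x$ against $y$, multiplied by $L\sum_a\omega_a$, converge to $R(y,S)-R(x,S)$. There are finitely many profiles of size at most $n_0$. Hence, for large $L$, both effects hold whenever $|S\cup\{z\}|\le n_0$.
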